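# A Counting Proof of the Regret Bounds for Repeated Nudging

Claude

*Autonomous unpublished manuscript*

Kalvit and Singhvi model repeated nudging as a bandit problem in which arms come in $K$ types, decay with age, and can be replaced at a cost. Their main result says that a cyclic policy is optimal up to one replacement cost, and that two Upper Confidence Bound (UCB) algorithms learn it with $\tilde{\mathcal O}(\sqrt T)$ regret. We give a short, self-contained proof. Summing rewards arm by arm removes their exchange argument, and a pigeonhole count removes the Elliptical Potential Lemma. Their algorithms and confidence level are unchanged, no constant gets worse, and one bound loses a logarithmic factor. Their regret bounds tacitly require the initial confidence radius to cover the mean reward. We prove bounds that hold without this condition, through an extra term that vanishes under it, and show that the term cannot be dropped.

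*Key words:* $K$-Type Bandits, Repeated Nudging, Pigeonhole Principle

## 1. Introduction

A reminder that works the first time tends to work less well the tenth time. A platform that relies on such nudges must decide which kind to send and when to pay for a fresh one, usually without knowing how well each kind works. Kalvit and Singhvi (n.d.), henceforth KS, formulate this as a bandit problem. Their main result has two parts. With known parameters, replacing arms of one type at a fixed interval is optimal up to a constant (their Theorem 1). With unknown parameters, the algorithms DRAWON and DRAGON learn this policy with square-root regret (their Theorems 4 and 5).

Their proof addresses two difficulties. First, a policy may interleave arms that keep aging while idle. KS handle this by an iterated exchange argument, which converts any policy into one that never returns to an arm or a type. Second, cycles of different lengths share observations. KS handle this with design matrices, the Elliptical Potential Lemma and the determinant-trace inequality, and they report that the usual covariate-free techniques seem to lose the square root of the arm lifetime. Both difficulties disappear once the right objects are counted.

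### 1.1. Contributions

- *No rearrangement of policies:* Each arm earns at most the best cycle average per pull, however its pulls are scheduled. This gives the full-information bound directly (Theorem 1). One further inequality handles the unfinished last cycle, replacing the two separate computations (20) and (26) of KS.

- *No matrices:* The indices of both algorithms are nonnegative combinations of the same elementary confidence bounds, so one optimism argument serves both. The confidence radii are then summed using one fact: in a list with $d$ labels, at most $d$ items can be the $z$-th occurrence of their label. This gives Theorems 2 and 3. The only outside inequalities used are those of Markov and Cauchy–Schwarz.

- *A necessary correction:* Theorems 4 and 5 of KS, read literally, can fail when the mean rewards exceed the initial confidence radius. Our statements use only their hypotheses and carry an explicit term for this case. Proposition 1 shows that the term is attained.

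## 2. Literature Review

The argument draws on work on restart policies and on the analysis of optimistic bandit algorithms.

**Nudging and Restarts:** The model, the algorithms and the target bounds are due to KS, whose proof is the only earlier one we know of. We keep their plan of splitting regret into episodes and applying optimism on a clean event. Repeating the cycle with the best reward rate is a classical idea. Luby et al. (1993) prove that a fixed cutoff is optimal for restarting Las Vegas algorithms. Cayci et al. (2020) show that a fixed arm and restart time are optimal up to a constant in a bandit model with controlled restarts, and learn them by UCB.

**Bandits:** The optimism argument is standard (Auer et al. 2002), as is the martingale tail bound (Azuma 1967). Summing confidence radii through visit counts is familiar from reinforcement learning (Jaksch et al. 2010) and finite-action bandits (Russo and Van Roy 2014). An episode of DRAGON can be viewed as an action in a combinatorial semi-bandit (Kveton et al. 2015, Wang and Chen 2017), whose base arms are type–age pairs. Sorting radii before summing them is a device of Russo and Van Roy (2013, 2014). The logarithmic inequality in our Lemma 3 is what Lemmas 10 and 11 of Abbasi-Yadkori et al. (2011) give for coordinate vectors, and we prove it directly. We claim none of these tools as new. Our contribution is to show that their most elementary forms suffice here, with no loss in the constants.

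### Outline of the Paper

§3 sets up the model. §4 states the full-information result and §5 the learning results. Complete proofs are in §A and §B, and the counterexample is in §C.

## 3. Model and Problem Formulation

**Notation.** Write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Logarithms are natural.

There are $K$ types, each with an unlimited supply of arms. Type $\kappa$ has a mean $\mu_\kappa\ge0$, a known cost $c_\kappa\in[0,\mu_\kappa]$, and decay coefficients
$$1=g_{\kappa,1}\ge g_{\kappa,2}\ge\dots\ge g_{\kappa,M}\ge0 .$$
Our $g_{\kappa,j}$ is $g_\kappa(j-1)$ in KS. Put $G_\kappa(m)=\sum_{j\le m}g_{\kappa,j}$ and $c_{\max}=\max_\kappa c_\kappa$.

In each round $t\in[T]$, a non-anticipating and possibly randomized policy pulls one arm. The *age* of an arm is the number of rounds since its first pull. The *payoff* of pulling an arm of type $\kappa$ and age $j-1$ is
$$\mu_\kappa g_{\kappa,j}-c_\kappa\mathbb 1\{j=1\}\qquad (j\in[M]),$$
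and it is $-\infty$ for $j>M$. The policy observes $r_t$, the payoff plus a noise term $\xi_t$.

**Assumption 1 (Sub-Gaussian Noise)** *Each $\xi_t$ is independent of the past and of the arm chosen in round $t$, has mean zero, and satisfies $\mathbb E e^{\theta\xi_t}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.*

Let $\mathtt{OPT}_t$ be the largest expected total reward over $t$ rounds when all parameters are known. The regret $\mathfrak R(t)$ is $\mathtt{OPT}_t$ minus the total payoff of the first $t$ pulls.

**Definition 1 (Episodes)** *An episode $(\kappa,m)\in[K]\times[M]$ takes a new arm of type $\kappa$ and pulls it in $m$ consecutive rounds. An episodic policy plays one episode after another until time runs out.*

## 4. The Cyclic Policy Under Complete Information

The average payoff of episode $(\kappa,m)$ is
$$\bar\mu_{\kappa,m}=\frac{\mu_\kappa G_\kappa(m)-c_\kappa}{m}.$$
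Fix a maximizer $(\kappa^*,m^*)$ and put $\lambda=\bar\mu_{\kappa^*,m^*}$. Let $\pi^*$ be the policy that repeats episode $(\kappa^*,m^*)$.

**Theorem 1 (Near-Optimality of the Cyclic Policy)** *For every $T$,*
$$\lambda T-c_{\kappa^*}\mathbb 1\{m^*\nmid T\}\;\le\;\mathbb E_{\pi^*}\Big[\sum_{t\le T}r_t\Big]\;\le\;\mathtt{OPT}_T\;\le\;\lambda T .$$

Hence $\pi^*$ is within $c_{\kappa^*}\mathbb 1\{m^*\nmid T\}$ of $\mathtt{OPT}_T$, and all four quantities agree if $m^*\mid T$ or $c_{\kappa^*}=0$. This is Theorem 1 of KS. The proof, in §A, rests on the fact that the $j$-th pull of an arm occurs at age at least $j-1$.

## 5. Regret Bounds Under Parameter Uncertainty

### 5.1. A Common Form for the Two Algorithms

Call $(\kappa,j)\in[K]\times[M]$ a *cell*. A pull of type $\kappa$ and age $j-1$ *visits* this cell. Let $N_{\kappa,j}$ be the number of visits so far. Let $\hat\nu_{\kappa,j}$ be the average reward from those visits, with the known cost added back when $j=1$, so that it estimates $\mu_\kappa g_{\kappa,j}$. As in KS, $\hat\nu_{\kappa,j}=0$ for an unvisited cell.

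Fix $\alpha>0$ and $\delta\in(0,1)$ with $2KMT\delta^\alpha<1$, and put
$$b=2\sigma\sqrt{\alpha\log(1/\delta)},\qquad w_{\kappa,j}=\frac{b}{\sqrt{1+N_{\kappa,j}}},\qquad \eta=(\mu_{\kappa^*}-b)^+ .$$

Both algorithms of KS are episodic. At the start of each episode they choose $(\kappa,m)$ to maximize the *index* $\hat\mu_{\kappa,m}+\mathtt{rad}_{\kappa,m}$, where
$$\hat\mu_{\kappa,m}=\frac1m\Big(\sum_{j\in[M]}q_j\hat\nu_{\kappa,j}-c_\kappa\Big),\qquad \mathtt{rad}_{\kappa,m}=\frac1m\sum_{j\in[M]}q_jw_{\kappa,j}. \tag{1}$$
They differ only in the coefficients $q_j$, given below, which may depend on $\kappa$, $m$ and the current counts. In both cases
$$q_j\ge0,\qquad \sum_{j\in[M]}q_j\,g_{\kappa,j}=G_\kappa(m). \tag{2}$$

Let $\mathcal S_t$ be the set of rounds in $[t]$ at which an episode starts. For $s\in\mathcal S_t$, let $(\kappa_s,m_s)$ be the chosen episode and $\mathtt{rad}_s$ its radius at the time of the choice.

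### 5.2. Known Decay Kernels

DRAWON takes weights $\rho_{\kappa,j}\ge0$ with $\sum_j\rho_{\kappa,j}=1$. For the estimator and bound of KS to be defined, we need $\rho_{\kappa,1}>0$, and $g_{\kappa,j}>0$ whenever $\rho_{\kappa,j}>0$. Terms with $\rho_{\kappa,j}=0$ are read as zero. The coefficients are
$$q_j=\frac{G_\kappa(m)}{W_\kappa}\cdot\frac{\rho_{\kappa,j}(1+N_{\kappa,j})}{g_{\kappa,j}},\qquad W_\kappa=\sum_{j\in[M]}\rho_{\kappa,j}(1+N_{\kappa,j}). \tag{3}$$
They satisfy (2), and (1) becomes equations (7)–(9) of KS. Define
$$A_\kappa=\sum_{j\in[M]}\frac{\rho_{\kappa,j}}{\rho_{\kappa,1}\,g_{\kappa,j}^2},\qquad \mathcal C_t=\sum_{s\in\mathcal S_t}A_{\kappa_s}G_{\kappa_s}(m_s)^2 .$$

**Theorem 2 (Regret of DRAWON)** *With probability at least $1-2KMT\delta^\alpha$, for all $t\in[T]$,*
$$\mathfrak R(t)\le c_{\max}+\eta t+2b\sqrt{2K\,\mathcal C_t\log\Big(1+\frac tK\Big)} .$$

For $\eta=0$ this is exactly Theorem 4 of KS. The proof, in §B.1, counts episodes by their type.

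### 5.3. Unknown Decay Kernels

DRAGON uses $q_j=\mathbb 1\{j\le m\}$. These coefficients satisfy (2), and (1) becomes equations (13)–(14) of KS.

**Theorem 3 (Regret of DRAGON)** *With probability at least $1-2KMT\delta^\alpha$, for all $t\in[T]$,*
$$\mathfrak R(t)\le c_{\max}+\eta t+2b\sqrt{2KM(t+M)\,\min\Big\{2,\ \log\Big(1+\frac{t+M}{KM}\Big)\Big\}} .$$

For $\eta=0$ this implies Theorem 5 of KS, which has $\log(1+(t+M)/K)$ in place of the minimum. The proof, in §B.2, counts pulls by their cell.

### 5.4. The Initial Confidence Radius

The term $\eta t$ does not appear in KS. Their Lemmas 4 and 6 derive the clean event from confidence bounds that are proved only for visited cells. For an unvisited cell, the required bound reads $\mu_\kappa g_{\kappa,j}\le b$. That step therefore tacitly assumes $\mu_\kappa\le b$ for all $\kappa$, which gives $\eta=0$.

The condition is mild. Since $2KMT\delta^\alpha<1$, we have $\eta=0$ whenever $\mu_{\kappa^*}\le2\sigma\sqrt{\log(2KMT)}$. It cannot, however, be relaxed by any constant factor.

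**Proposition 1 (The Extra Term Is Necessary)** *For every $\varepsilon>0$ there are $T,\alpha,\delta$ and an instance with $\mu_{\kappa^*}=(1+\varepsilon)b$ on which both algorithms have $\mathfrak R(T)=\eta T$ with probability at least $1/2$, and on which Theorems 4 and 5 of KS fail as stated.*

The proof is in §C.

## 6. Concluding Remarks

The main result of KS follows by grouping payoffs by arm, and confidence radii by type or by cell. We have not revisited their Whittle-index interpretation or their lower bound, which is a reduction to the classical $K$-armed one. Neither is used here. Nor do we treat their feature-based extensions, where different types share information and visit counts no longer determine the radii.

## References

Abbasi-Yadkori, Yasin, Dávid Pál, Csaba Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* **24**.

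Auer, Peter, Nicolò Cesa-Bianchi, Paul Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* **47** 235–256.

Azuma, Kazuoki. 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* **19**(3) 357–367.

Cayci, Semih, Atilla Eryilmaz, R. Srikant. 2020. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081.

Jaksch, Thomas, Ronald Ortner, Peter Auer. 2010. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research* **11** 1563–1600.

Kalvit, Anand, Divya Singhvi. n.d. Online learning for repeated nudging. Manuscript.

Kveton, Branislav, Zheng Wen, Azin Ashkan, Csaba Szepesvári. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*. arXiv:1410.0949.

Luby, Michael, Alistair Sinclair, David Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* **47**(4) 173–180.

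Russo, Daniel, Benjamin Van Roy. 2013. Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* **26** 2256–2264.

Russo, Daniel, Benjamin Van Roy. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research* **39**(4) 1221–1243.

Wang, Qinshi, Wei Chen. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *Advances in Neural Information Processing Systems* **30**. arXiv:1703.01610.

## A. Complete Information: Proof of Theorem 1

**Upper bound.** Consider any sequence of $T$ pulls with finite total payoff, and an arm of type $\kappa$ that is pulled $n\ge1$ times. Its pulls occur at distinct ages in $\{0,\dots,M-1\}$. So $n\le M$, and its $j$-th pull occurs at age at least $j-1$. The arm's total payoff is therefore at most
$$\mu_\kappa G_\kappa(n)-c_\kappa=n\bar\mu_{\kappa,n}\le n\lambda .$$
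Summing over arms bounds the total payoff by $\lambda T$. The noise has mean zero, so $\mathtt{OPT}_T\le\lambda T$.

**Lower bound.** A complete episode $(\kappa,m)$ pays $m\bar\mu_{\kappa,m}$. Averages of a non-increasing sequence are non-increasing, so an episode stopped after $\ell\in[m]$ rounds pays
$$\mu_\kappa G_\kappa(\ell)-c_\kappa\;\ge\;\ell\,\frac{\mu_\kappa G_\kappa(m)}{m}-c_\kappa\;\ge\;\ell\bar\mu_{\kappa,m}-c_\kappa. \tag{4}$$
Under $\pi^*$ only the last episode can be incomplete, and only when $m^*\nmid T$. Hence $\pi^*$ earns at least $\lambda T-c_{\kappa^*}\mathbb 1\{m^*\nmid T\}$. The middle inequality of the theorem holds by the definition of $\mathtt{OPT}_T$. □

## B. Regret Analysis of Both Algorithms

**Lemma 1 (Clean Event)** *With probability at least $1-2KMT\delta^\alpha$, at all times up to $T$, every visited cell satisfies $|\hat\nu_{\kappa,j}-\mu_\kappa g_{\kappa,j}|\le w_{\kappa,j}$.*

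*Proof of Lemma 1.* If $\sigma=0$ the noise vanishes, so assume $\sigma>0$. Fix a cell and $n\in[T]$. Let $I_u$ indicate that round $u$ is among the first $n$ visits to the cell, and put $X=\sum_{u\le T}I_u\xi_u$. Whenever the cell has exactly $n$ visits, its estimation error is $X/n$.

Each $I_u$ is determined before $\xi_u$ is drawn. Conditioning round by round gives $\mathbb E\exp(\theta X-\frac12\theta^2\sigma^2\sum_uI_u)\le1$. Since $\sum_uI_u\le n$, we get $\mathbb Ee^{\theta X}\le e^{n\theta^2\sigma^2/2}$. Markov's inequality with $x=nb/\sqrt{n+1}$ and $\theta=\pm x/(n\sigma^2)$ yields
$$\mathbb P(|X|>x)\le2e^{-x^2/(2n\sigma^2)}=2\delta^{2\alpha n/(n+1)}\le2\delta^\alpha .$$
Take a union bound over the $KMT$ choices of cell and $n$. □

**Lemma 2 (Optimism)** *On the clean event, both algorithms satisfy, for all $t\in[T]$,*
$$\mathfrak R(t)\le c_{\max}+\eta t+2\sum_{s\in\mathcal S_t}m_s\,\mathtt{rad}_s .$$

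*Proof of Lemma 2.* At all times, every cell satisfies
$$\min(\mu_\kappa,b)\,g_{\kappa,j}\;\le\;\hat\nu_{\kappa,j}+w_{\kappa,j}\;\le\;\mu_\kappa g_{\kappa,j}+2w_{\kappa,j}.$$
For a visited cell this follows from the clean event. For an unvisited cell it holds because the middle term is $w_{\kappa,j}=b$. Multiply by $q_j$, sum over $j$, subtract $c_\kappa$ and divide by $m$. By (1), (2) and $G_\kappa(m)\le m$,
$$\bar\mu_{\kappa,m}-(\mu_\kappa-b)^+\;\le\;\hat\mu_{\kappa,m}+\mathtt{rad}_{\kappa,m}\;\le\;\bar\mu_{\kappa,m}+2\,\mathtt{rad}_{\kappa,m}.$$
The index of the chosen episode is at least that of $(\kappa^*,m^*)$, so
$$\lambda-\bar\mu_{\kappa_s,m_s}\le\eta+2\,\mathtt{rad}_s. \tag{5}$$

Let $\ell_s\le m_s$ be the number of rounds that the episode starting at $s$ occupies in $[t]$, so that $\sum_s\ell_s=t$. Only the last episode can be incomplete. Thus $\mathtt{OPT}_t\le\lambda t$ and (4) give
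$$\mathfrak R(t)\le c_{\max}+\sum_{s\in\mathcal S_t}\ell_s\,(\lambda-\bar\mu_{\kappa_s,m_s}).$$
Substituting (5) proves the claim. □

**Lemma 3 (Pigeonhole Count)** *Consider a list of $n$ items, each carrying one of $d$ labels. Let the rank $z_i$ of item $i$ be one plus the number of earlier items with the same label. Then*
$$\sum_{i\le n}\frac1{z_i}\le2d\log\Big(1+\frac nd\Big),\qquad\sum_{i\le n}\frac1{\sqrt{z_i}}\le2\sqrt{dn}.$$

*Proof of Lemma 3.* Each positive integer is the rank of at most $d$ items. Hence the $i$-th smallest rank is at least $\max(1,i/d)\ge(d+i)/(2d)$. The first sum is therefore at most $\sum_{i\le n}2d/(d+i)\le\int_0^n 2d\,(d+x)^{-1}\,\mathrm dx$, and the second is at most $\sum_{i\le n}\sqrt{d/i}\le\int_0^n\sqrt{d/x}\,\mathrm dx$. These integrals equal the stated bounds. □

### B.1. Proof of Theorem 2

By (1), (3), Cauchy–Schwarz, and $W_\kappa\ge\rho_{\kappa,1}(1+N_{\kappa,1})$,
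$$m\,\mathtt{rad}_{\kappa,m}=\frac{b\,G_\kappa(m)}{W_\kappa}\sum_j\frac{\sqrt{\rho_{\kappa,j}}}{g_{\kappa,j}}\sqrt{\rho_{\kappa,j}(1+N_{\kappa,j})}\;\le\; b\,G_\kappa(m)\sqrt{\frac{\rho_{\kappa,1}A_\kappa}{W_\kappa}}\;\le\; b\,G_\kappa(m)\sqrt{\frac{A_\kappa}{1+N_{\kappa,1}}}.$$

List the at most $t$ episodes that start in $[t]$, and label each by its type. Every episode of type $\kappa$ visits cell $(\kappa,1)$ once. So the rank $z_s$ of the episode starting at $s$ is the value of $1+N_{\kappa_s,1}$ when that episode is chosen. Cauchy–Schwarz and Lemma 3 with $d=K$ give
$$\sum_{s\in\mathcal S_t}m_s\,\mathtt{rad}_s\le b\sqrt{\mathcal C_t\sum_{s\in\mathcal S_t}\frac1{z_s}}\le b\sqrt{2K\,\mathcal C_t\log\Big(1+\frac tK\Big)}.$$
Lemmas 1 and 2 complete the proof. □

### B.2. Proof of Theorem 3

List the pairs $(s,j)$ with $s\in\mathcal S_t$ and $j\le m_s$ in lexicographic order, and label $(s,j)$ by the cell $(\kappa_s,j)$. The list has $n=\sum_sm_s<t+M$ items and $d=KM$ possible labels. Every episode before round $s$ is complete, so the rank $z_{s,j}$ is the value of $1+N_{\kappa_s,j}$ at the start of round $s$. By (1),
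$$\sum_{s\in\mathcal S_t}m_s\,\mathtt{rad}_s=b\sum_{(s,j)}\frac1{\sqrt{z_{s,j}}}\le b\,\min\Big\{2\sqrt{dn},\ \sqrt{2dn\log(1+n/d)}\Big\}.$$
The first entry of the minimum is the second bound of Lemma 3. The second entry follows from its first bound by Cauchy–Schwarz. Both increase with $n$, so we may replace $n$ by $t+M$. Lemmas 1 and 2 complete the proof. □

## C. Proof of Proposition 1

Choose $T$ with $\varepsilon T>4\sqrt{(T+1)\log(T+2)}$, and then $\alpha,\delta$ with $4T\delta^\alpha<1/2$. Take $K=2$, $M=1$, zero costs and $\sigma=1$. Let the noise be identically zero, which satisfies Assumption 1. The two algorithms then coincide, and type $\kappa$ has index $\hat\nu_{\kappa,1}+b/\sqrt{1+N_{\kappa,1}}$.

The first choice does not depend on the means. Name the types so that type 1 is chosen first with probability at least $1/2$, and set $\mu_1=b$ and $\mu_2=(1+\varepsilon)b$. If type 1 is chosen first, its index exceeds $b$ from then on, while the index of type 2 stays at $b$. So type 2 is never tried, and $\mathfrak R(T)=\varepsilon bT=\eta T$.

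Here $\mathcal C_T=T$, so the bounds in Theorems 4 and 5 of KS are both at most $4b\sqrt{(T+1)\log(T+2)}<\varepsilon bT$. They thus fail with probability at least $1/2$, which exceeds the permitted $2KMT\delta^\alpha=4T\delta^\alpha$. □
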